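# The Cost of Universality in Integral Sliding-Mode Parallel Control: Worst-Case Bounds on Cells and Bits

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhang, Gao, Deng and Qiu showed that integral sliding-mode parallel control (ISMPC) stabilizes globally exponentially stabilizable plants on compact sets, once the partition is fine enough. This paper determines how large such controllers must be. We consider plants with $n$ states and $m$ inputs that admit a globally exponentially stable parallel loop with overshoot $K$, rate $\lambda$, and first and second derivatives bounded by one. If $K=1$, one cell stabilizes the unit ball. If $K$ is bounded away from one and $\lambda$ is small, the worst-case number of convex cells is $K^{\Theta(1/\lambda)}$ for all fixed $n\ge2$ and $m\ge1$, even with arbitrary real gains. In the same regime, for $n\ge4$, well-posed controllers of any architecture need $K^{c(n-3)/\lambda}$ bits in the worst case to steer the unit ball to radius $1/4$ within time $K^{c/\lambda}$. Here $c>0$ is independent of the dimensions. ISMPC achieves this with $(4K)^{4(n+m)/\lambda}$ bits.

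## 1 Introduction

Piecewise affine linear models (PALMs) allow a nonlinear plant to be controlled cell by cell with linear tools, an approach developed by Sontag [2]. A design method is called universal if it succeeds for every plant in a broad stabilizable class. Universality is known for fuzzy controllers [3] and fuzzy integral sliding-mode controllers [4]. Zhang et al. [1, Theorem 3] established it for ISMPC: if some law $\dot u=g(x,u)$ makes the loop globally exponentially stable, then a sufficiently fine PALM gives a semi-globally exponentially stable sliding motion. They do not estimate the number of cells.

Quantifying their construction gives a number exponential in the settling time. One might attribute this to the proof, which approximates one particular $g$. A designer could choose another law, use very high gains, slide along cell boundaries, or let the sliding variable cancel modelling errors. We show that none of these options removes the exponential.

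The closest earlier results concern stability certificates. Peet and Papachristodoulou [5] bounded the degree of a polynomial Lyapunov function exponentially in the ratio of Lipschitz constant to decay rate. Zhao, Zhao and Gan [6] recently proved a matching lower bound for each fixed overshoot $K>1$, for polynomial fields of sufficiently high degree in dimension at least eight. They also noted the contrast with $K=1$. Their systems have no input, and their bound does not limit controller size, since a simple law may be hard to certify. Lower bounds on the bit length of controllers are known for linear plants under restricted output feedback [7,8]. The bounds below concern the controller itself, with the full state measured and no certificate required.

Let the loop have overshoot $K\ge K_0>1$, a sufficiently small rate $\lambda$, and first and second derivatives bounded by one. There are three main conclusions.

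(i) For fixed $n\ge2$ and $m\ge1$, ISMPC needs $K^{\Theta(1/\lambda)}$ convex cells in the worst case to stabilize the unit ball. The lower bound holds for a single initial state, with unlimited gains and unlimited time.

(ii) For $n\ge4$, $m\le n$, and any deadline between $2\lambda^{-1}\ln(4K)$ and $K^{c/\lambda}$, the best universal family of well-posed controllers of any kind needs $K^{\Theta(n/\lambda)}$ bits. ISMPC attains this order. Under these conditions, replacing the architecture of [1] can improve only the constant in the exponent.

(iii) Exponential growth of the cell count already occurs for explicit polynomial plants with two states and one input, whose derivative and overshoot bounds hold on each ball.

The constructions use the exponential sensitivity of canards in slow–fast systems, as in [10]. The bit bound also uses the disjoint bumps of metric entropy theory [11] and the indistinguishability argument of oracle complexity [12].

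Section 2 defines the two measures of size. Section 3 states the results, Section 4 gives the polynomial example, and Section 5 concludes. The lower bounds are proved in the appendices.

*Notations:* Norms are Euclidean or induced, $d=n+m$, $t_+=\max\{t,0\}$, and co denotes convex hull. We identify $\mathbb R^2$ with $\mathbb C$. The function $\chi:\mathbb R\to[0,1]$ is a fixed smooth even cutoff, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$.

## 2 System Description and Preliminaries

Consider the plant

$$\dot x=f(x,u),\qquad \bar x=(x,u)\in\mathbb R^n\times\mathbb R^m.\tag{1}$$

For $K\ge1$ and $\lambda>0$, let $\mathcal P(K,\lambda)$ be the class of plants satisfying the following assumption.

**Assumption 1.** There is a map $g$ such that $F=(f,g)$ is $C^2$, $F(0)=0$, and $\|DF\|,\|D^2F\|\le1$ on $\mathbb R^d$. Every solution of $\dot{\bar x}=F(\bar x)$ satisfies

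$$\|\bar x(t)\|\le Ke^{-\lambda t}\|\bar x(0)\|,\qquad t\ge0.\tag{2}$$

This is a quantitative form of the hypothesis of [1, Theorem 3]. With this normalization, $1/\lambda$ is the ratio of the Lipschitz bound to the decay rate.

An ISMPC *design* with $N$ cells consists of:

- closed convex sets $\bar X_1,\dots,\bar X_N\subset\mathbb R^d$ with nonempty, pairwise disjoint interiors;
- an affine map $\hat F_k=(\hat f_k,\hat g_k)$ on each cell;
- a matrix $\bar S=[S_x,S_u]\in\mathbb R^{m\times d}$ with $S_u$ invertible.

The switching term of [1, Theorem 1] holds the variable

$$s(t)=\bar S\Big(\bar x(t)-\bar x(0)-\int_0^t\hat F(\bar x(t'))\,dt'\Big)\tag{3}$$

at zero while the state remains in the cells. Accordingly, a *sliding motion* is an absolutely continuous curve in the union of the cells that satisfies, almost everywhere,

$$\dot x=f(\bar x),\qquad \bar S\dot{\bar x}\in\operatorname{co}\{\bar S\hat F_k(\bar x):\bar x\in\bar X_k\}.\tag{4}$$

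Such motions exist locally from interior points of the union [13].

**Definition 1.** A design *stabilizes* $f$ if the closed unit ball of $\mathbb R^d$ lies in the interior of the union of its cells, and every maximal sliding motion starting in that ball exists for all $t\ge0$ and tends to zero. Let $N(K,\lambda)$ be the least $N$ such that every plant in $\mathcal P(K,\lambda)$ has a stabilizing design with at most $N$ cells.

To compare ISMPC with other methods, we use a general notion of controller.

**Definition 2.** A *controller* is any set of signal pairs $(x(\cdot),u(\cdot))$ on intervals $[0,H]$. Its *motions* with a plant $f$ are those pairs that satisfy (1). We require only well-posedness: a motion exists for every smooth globally Lipschitz plant, every $x(0)$ and every $H$.

A controller *serves* $f$ by time $H$ if every motion on $[0,H]$ with $\|x(0)\|\le1$ meets the ball $\|x\|\le1/4$. Let $B(K,\lambda,H)$ be the least value of $\log_2|\mathcal C|$ over lists $\mathcal C$ of controllers such that each plant in $\mathcal P(K,\lambda)$ is served by time $H$ by some member.

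Any method that specifies its controller by $b$ bits produces a list of size at most $2^b$. Thus $B$ bounds the worst-case description length of well-posed fuzzy, neural, adaptive, hybrid and digital controllers, of any order. The designer may know $f$ exactly.

## 3 The Size of Universal Controllers

### 3.1 A Sufficient Partition

We first quantify the construction of [1]. Put $\tau=\lambda^{-1}\ln(4K)$.

**Theorem 1.** For each $d$ there is $\lambda_0>0$ such that, for $K\ge1$, $\lambda\le\lambda_0$ and $H\ge2\tau$,

$$N(K,\lambda)\le(4K)^{3d/\lambda},\qquad B(K,\lambda,H)\le(4K)^{4d/\lambda}.$$

The second bound is attained by a list of ISMPC designs started with $u(0)=0$.

***Proof.*** Let $\bar S=[0,I]$, $\epsilon=e^{-2\tau}/4$ and $h=\epsilon/(2d)$. Use the cubes of side $h$, centered at points $p\in h\mathbb Z^d$, that meet the ball of radius $2K$. On each cube take the first-order Taylor polynomial of $F$ at $p$. Round the entries of $F(p)$ to the nearest multiple of $h^2$, and those of $DF(p)$ to the nearest multiple of $h$.

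In such a cube, $\|\bar x-p\|\le\min\{\|\bar x\|,h\sqrt d/2\}$. If $p\ne0$ then $\|\bar x\|\ge h/2$, while $F(0)=0$ is represented exactly. Hence

$$\|\hat F_p(\bar x)-F(\bar x)\|\le\Big(\frac{\sqrt d}{4}+\frac d2+\sqrt d\Big)h\|\bar x\|\le\epsilon\|\bar x\|.$$

Every sliding motion therefore satisfies $\|\dot{\bar x}-F(\bar x)\|\le\epsilon\|\bar x\|$, and so $\|\bar x(t)\|\le e^{2t}\|\bar x(0)\|$. By Gronwall's inequality, it differs from the solution of $\dot{\bar x}=F(\bar x)$ with the same initial value by at most $\epsilon e^{2t}\|\bar x(0)\|$. With (2), this gives

$$\|\bar x(t)\|\le(K+\tfrac14)\|\bar x(0)\|\quad(t\le\tau),\qquad \|\bar x(\tau)\|\le\tfrac12\|\bar x(0)\|.$$

By iteration, motions from the unit ball stay in the interior of the union of the cubes, tend to zero, and satisfy $\|x(2\tau)\|\le1/4$.

There are at most $(5K/h)^d$ cubes, and $5K/h=40dK(4K)^{2/\lambda}\le(4K)^{3/\lambda}$ for small $\lambda$. Each cube carries $d(d+1)$ coefficients with at most $7K/h^2$ possible values each. For small $\lambda$ these take at most $(4K)^{1/\lambda}$ bits per cube. Finally, setting $\hat g=0$ outside the cubes and taking Filippov solutions with $u(0)=0$ makes each design a controller in the sense of Definition 2. ∎

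### 3.2 The Quadratic Case

The next observation adapts an argument of Barmish [9] for uncertain linear systems.

**Proposition 1.** Let $f$ be Lipschitz with $f(0)=0$, and let $P>0$ and $a>0$. Suppose that for each $\bar x$ in $E=\{\bar x^TP\bar x\le1\}$ there is $v\in\mathbb R^m$ with

$$\bar x^TP\begin{bmatrix}f(\bar x)\\ v\end{bmatrix}\le-a\|\bar x\|^2.\tag{5}$$

Then one linear parallel law makes $\bar x^TP\bar x$ decay exponentially on $E$. In particular, $N(1,\lambda)=1$ for $0<\lambda\le1$.

***Proof.*** Partition $P$ according to $(x,u)$. Put $\zeta=P_{21}x+P_{22}u$ and $\bar x_*=(x,u-P_{22}^{-1}\zeta)$. The point $\bar x_*$ minimizes the quadratic form over $u$. It therefore lies in $E$, and $v$ drops out of (5) there. Under $\dot u=-\gamma\zeta$, the Lipschitz property gives

$$\tfrac12\tfrac{d}{dt}\bar x^TP\bar x\le-a\|\bar x_*\|^2+C\|\zeta\|(\|\bar x_*\|+\|\zeta\|)-\gamma\|\zeta\|^2.$$

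This is negative definite for large $\gamma$. If $K=1$, differentiating (2) at $t=0$ yields (5) with $P=I/4$. ∎

### 3.3 Limits of Universality

Any overshoot above one changes the situation.

**Theorem 2.** Fix $n\ge2$, $m\ge1$ and $K_0>1$. There are $c,\lambda_0>0$ such that, for all $K\ge K_0$ and $\lambda\le\lambda_0$, some smooth plant in $\mathcal P(K,\lambda)$ has the following property. If a design has even one sliding motion that starts at $x(0)=(0,1,0,\dots,0)$, with any $u(0)$, and reaches $\|x\|\le1/4$, then the design has at least $K^{c/\lambda}$ cells.

***Proof.*** See Appendix B.

**Theorem 3.** For each $K_0>1$ there are $c,\lambda_0>0$, depending only on $K_0$, such that

$$B(K,\lambda,H)\ge K^{c(n-3)/\lambda}$$

whenever $n\ge4$, $m\ge1$, $K\ge K_0$, $\lambda\le\lambda_0$ and $H\le K^{c/\lambda}$.

***Proof.*** See Appendix C.

Combining these with Theorem 1 gives matching orders.

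**Corollary 1.** Let $K\ge K_0>1$, and let $\lambda$ be sufficiently small in terms of $K_0,n,m$. For $n\ge2$,

$$\ln N(K,\lambda)=\Theta(\lambda^{-1}\ln K),$$

with constants depending on $K_0,n,m$. For $n\ge4$, $m\le n$ and $2\tau\le H\le K^{c/\lambda}$, with $c$ as in Theorem 3,

$$\ln B(K,\lambda,H)=\Theta(n\lambda^{-1}\ln K),$$

with constants depending only on $K_0$.

**Remark 1.** The proof of Theorem 2 uses the second relation in (4) only away from cell interfaces, and it allows $\bar S$ to vary between cells. It therefore also covers piecewise sliding matrices and continuous piecewise affine static feedback.

**Remark 2.** The matrix inequalities of [1, Theorem 2] certify (5) along the sliding motion. By Proposition 1, any ellipsoid in the modelling region that they certify can be stabilized with one cell. For the plants of Theorem 2, no refinement lets them certify such an ellipsoid containing the stated initial condition. Universality thus does not extend to that test, contrary to the closing remark of [1, Section 3.3].

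**Remark 3.** The two lower bounds have different scopes. Theorem 2 allows real coefficients and unlimited time, but no controller states beyond those of ISMPC. Theorem 3 allows arbitrary states, but counts bits and imposes a deadline, which may be exponentially longer than ISMPC needs.

## 4 A Polynomial Example

For $T\ge4$, put

$$z_2=x_2-x_1^2,\qquad \rho=8(x_1^2+z_2^2-1),\qquad b=\rho x_1-\rho^2+(u-x_1^3)^2-2e^{-T},$$

and consider

$$\dot x_1=-z_2/T+bx_1,\qquad \dot x_2=x_1/T+bz_2+2x_1\dot x_1.\tag{6}$$

This plant has degree ten, and its coefficients are bounded uniformly in $T$.

**Proposition 2.** The polynomial law $\dot u=3x_1^2\dot x_1-(u-x_1^3)$, with $\dot x_1$ taken from (6), globally asymptotically stabilizes (6). For each $R$ there is $C_R$, independent of $T$, such that

$$\|\bar x(t)\|\le C_Re^{-t/T}\|\bar x(0)\|\qquad\text{whenever }\|\bar x(0)\|\le R.$$

For all sufficiently large $T$, every design with a sliding motion from $x(0)=(0,2)$ that converges to zero has at least $e^{T/195}$ cells.

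***Proof.*** See the end of Appendix B.

The mechanism is as follows. The state rotates slowly along the curve $\rho=0$, which attracts for half a turn and repels for the other half. The small drift $-2e^{-T}$ carries the state across the curve, and the repulsion then drives it inward. The term $(u-x_1^3)^2$ blocks the crossing unless $u$ tracks $x_1^3$ with exponential accuracy. The shear in $z_2$ prevents a high-gain sliding variable from extracting this tracking error from $\dot x$.

## 5 Conclusions

Under Assumption 1, with overshoot bounded away from one, small $\lambda$ and $n\ge2$, the exponential cell count implicit in [1] is necessary. Under the dimension and deadline conditions of Corollary 1, the description length of ISMPC is optimal among all well-posed controllers, up to a constant in the exponent. The best constants remain open, as do the case $n=1$ and the dependence on dimension of the cell count with real coefficients.

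## Appendix A: Two Useful Lemmas

Fix $\eta\in(0,1/8]$ and $T\ge2$, and put $\delta=e^{-T}$. For $z=z_1+\mathrm iz_2$ let $\rho=(|z|^2-1)/\eta$. Both constructions contain the equation

$$\dot z=(\mathrm i/T+b)z,\qquad b=\phi(\beta),\qquad \beta=\rho z_1-\rho^2-\kappa(z,w),\tag{A1}$$

where $w\in\mathbb R^{d-2}$ collects the other variables. The function $\phi$ is smooth and nondecreasing, with $\phi(\beta)=\beta$ for $\beta\ge-1$. Thus $b\le\max\{\beta,-1\}$. Except in Proposition 2, we take $\phi$ constant on $(-\infty,-2]$.

With $\theta=\arg z$,

$$\dot\theta=1/T,\qquad \dot\rho=\nu b,\qquad \nu=2|z|^2/\eta.$$

On the annulus $\mathcal A=\{|\rho|\le3\}$ we have $5/8\le|z|^2\le11/8$ and $10\le\nu\le3/\eta$.

**Lemma 1.** Suppose that a trajectory of (A1) satisfies the following conditions.

(a) At all times, $\kappa\ge-2$ and $w^T\dot w\le\frac14|z|^2-\frac12\|w\|^2$.

(b) Over any time interval spent in $\mathcal A$, $\|w\|^2$ increases by at most $\eta$.

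(c) If $z\in\mathcal A$ and $\|w\|\le4$ throughout $[t-2T,t]$, then $\kappa(t)\ge0$. If in addition $|z_1(t)|\le\delta$, then $\kappa(t)\ge\delta$.

Then $W=\|(z,w)\|$ satisfies

$$W(t)\le(1+6\eta)e^{-(t-15T)_+/4}W(0).$$

***Proof.*** We have $|z_1|\le1+|\rho|/16$. For $|\rho|\ge3$ this gives $\beta\le|\rho|-\frac{15}{16}\rho^2+2<-2$, and hence $b\le-1$. On $\mathcal A$ we have $b\le z_1^2/4+2\le2.4$.

Let $\Omega=\{z\in\mathcal A,\ \|w\|\le4\}$. Outside $\Omega$, these bounds and (a) give $\dot W\le-W/4$. The set $\Omega$ is visited during at most one time interval, because $\rho$ decreases at $\rho=\pm3$, and $\|w\|$ decreases at $\|w\|=4$ while $z\in\mathcal A$. During that interval $W^2\ge5/8$, and $W^2$ increases by at most $7\eta$. So $W$ grows by a factor of at most $1+6\eta$.

It remains to show that the visit lasts at most $15T$. Suppose it lasts longer. Since $2+4\pi<15$, after its first $2T$ time units it contains a full turn $[t_1,t_3]$ with $\theta(t_1)=\pi/2$ modulo $2\pi$. Let $t_2$ be the midpoint of this turn. Then:

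- $z_1\le0$ on the first half, with $z_1\le-1/3$ on its middle two thirds;
- $z_1\ge0$ on the second half, with $z_1\ge1/3$ on its middle two thirds;
- $\kappa\ge0$ throughout, and $\kappa\ge\delta$ on $[t_2-\delta,t_2+\delta]$, by (c).

Each middle portion lasts longer than $2T$. Also $\dot\rho\le6\rho/\eta$ when $\rho>0$, so the set $\rho\le0$ is forward invariant during the turn.

If $\rho(t_2)>0$, then $\rho$ is positive and nonincreasing on $[t_1,t_2]$. On the middle portion $\dot\rho\le-3\rho$, and on $[t_2-\delta,t_2]$ we have $\dot\rho\le-10\delta$. This gives $\rho(t_2)\le3\delta^6-10\delta^2<0$, a contradiction.

Hence $\rho(t_2)\le0$, and $\rho$ is nonincreasing on $[t_2,t_3]$. We obtain $\rho(t_2+\delta)\le-10\delta^2$, and then $\dot\rho\le3\rho$ on the middle portion. Therefore $\rho(t_3)\le-10\delta^2e^{6T}<-3$, contradicting $z\in\mathcal A$. ∎

Given $K_0>1$, fix $\eta$ so that $(1+6\eta)(1+\eta)/(1-\eta)\le\sqrt{K_0}$.

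**Lemma 2.** Suppose that, for all large $T$, a loop $F_T=(f_T,g_T)$ satisfies $\|DF_T\|,\|D^2F_T\|\le\Lambda$ and

$$\|\bar x(t)\|\le\sqrt{K_0}\,e^{-(t-15T)_+/4}\|\bar x(0)\|,$$

where $\Lambda\ge1$ is independent of $T$. For $K\ge K_0$ and small $\lambda$, set

$$T=\frac{\ln K}{60\Lambda\lambda}.\tag{A2}$$

Then $\bar x\mapsto F_T(2\bar x)/(4\Lambda)$ satisfies Assumption 1.

***Proof.*** The derivative bounds are immediate. The new solutions are $\frac12\bar x(t/(2\Lambda))$. For $\lambda\le1/(8\Lambda)$, their decay factor is at most

$$\sqrt{K_0}\,e^{-\lambda(t-30\Lambda T)}=\sqrt{K_0K}\,e^{-\lambda t}\le Ke^{-\lambda t}.\qquad∎$$

Below we work before this rescaling. The initial ball then has radius $2$ and the target ball has radius $1/2$. By (A2), taking $\lambda_0$ small makes $T$ large uniformly in $K\ge K_0$.

## Appendix B: Proof of Theorem 2

Constants in this appendix may depend on $K_0,n,m$, but not on $T$ or on the design.

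**The plant.** Define

$$\psi(z)=\mu\chi(\rho)\,(0,z_1^2,z_1^3,\dots,z_1^d),$$

with $\mu>0$ so small that $\|D\psi\|\le\eta$. Introduce coordinates by

$$\bar x=(z,y,\tilde u)+\psi(z),\qquad w=(y,\tilde u)\in\mathbb R^{n-2}\times\mathbb R^m.$$

This is a global diffeomorphism with $(1-\eta)W\le\|\bar x\|\le(1+\eta)W$. It restricts to a diffeomorphism between $(z,y)$ and $x$, with $\|x\|\ge(1-\eta)|z|$. Define the plant by (A1) and

$$\dot y=-y,\qquad \kappa=2\delta-\sigma,\qquad \sigma=\frac{\|\tilde u\|^2}{1+\|\tilde u\|^2}.$$

Define $g$ by $\dot{\tilde u}=-\tilde u$.

In this loop $\dot w=-w$, so conditions (a) and (b) of Lemma 1 hold. Condition (c) holds because it involves only times at which $\sigma\le16e^{-4T}\le\delta$. The loop is linear for $z\notin\mathcal A$, and its derivatives of each positive order are bounded uniformly in $T$. Lemmas 1 and 2 therefore place the rescaled plant in $\mathcal P(K,\lambda)$.

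The circle $|z|=1$, $w=0$ becomes the curve

$$\Gamma(\theta)=(\cos\theta,\ \sin\theta+\mu\cos^2\theta,\ \mu\cos^3\theta,\ \dots,\ \mu\cos^d\theta).$$

Its $j$th component has trigonometric degree exactly $j$. Hence the $2d+1$ functions $1,\Gamma_j,\Gamma_j'$ form a basis of the trigonometric polynomials of degree at most $d$.

From now on we parametrize motions by $\theta$, write a prime for $d/d\theta$, and put $\varepsilon=\delta^{1/8}$. Call an angle *good* if $\|\bar x(\theta)-\Gamma(\theta)\|\le\varepsilon$, and *bad* otherwise.

**Lemma 3.** Let $T$ be large, $\rho(0)\ge1$ and $y(0)=0$. If some input brings $\rho$ to zero, then there is an interval $I$ of angles, of length $\eta/12$, in which the bad angles have measure at most $\varepsilon$.

***Proof.*** Let $t_1$ be the first zero of $\rho$, and let $t_0$ be the last earlier time at which $\rho=\sqrt\delta$. On $[t_0,t_1]$,

$$b=\beta\ge\sigma-2(\rho+\delta).\tag{B1}$$

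Thus $\frac d{dt}(\rho+\delta)\ge-\frac6\eta(\rho+\delta)$, which gives

$$t_1-t_0\ge\frac\eta6\ln\delta^{-1/2}=\frac{\eta T}{12}.$$

Let $I$ correspond to the last $\eta T/12$ time units before $t_1$. The time integral of $b$ over them is the change of $\ln|z|$, which is nonpositive. So (B1) yields

$$\int_I\sigma\,d\theta\le4\sqrt\delta\,|I|\le\varepsilon^4.$$

Where $\|\tilde u\|\ge\varepsilon/2$ we have $\sigma\ge\varepsilon^2/5$. These angles therefore have measure at most $5\varepsilon^2\le\varepsilon$. At all other angles of $I$, since $y\equiv0$, we have $\|\bar x-\Gamma\|\le\varepsilon/2+C\sqrt\delta\le\varepsilon$. ∎

**Lemma 4.** If a sliding motion of an $N$-cell design satisfies the conclusion of Lemma 3, then $N^{8d}\ge c/(T\varepsilon)$ for a constant $c>0$.

***Proof.*** *Step 1: choice of an angle.* On cell $k$, away from the other cells, multiplying (4) by $TS_u^{-1}$ gives $m$ equations

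$$u_j'-(Lx')_j-p_{kj}(\bar x)=0,\qquad j=1,\dots,m,\tag{B2}$$

where $L=-S_u^{-1}S_x$ and $p_{kj}$ is affine. Regard their left sides as affine functions of $(\bar x,\bar x')$. Let $Q_k$ be one with the largest coefficient norm, and call that norm $M_k$. Then $M_k\ge1$.

For every pair of cells, choose a separating hyperplane $a^T\bar x=a_0$ with $\|a\|=1$. Consider all the functions

$$Q_k(\Gamma,\Gamma')/M_k\qquad\text{and}\qquad a^T\Gamma-a_0.$$

There are at most $N^2$ of them. By the basis property, each is a trigonometric polynomial of degree at most $d$ whose supremum norm is bounded below by a positive constant.

Let $p$ be one of them, and suppose that $\{\theta\in I:|p|\le\alpha\}$ has measure $\ell>0$. This set contains $2d+1$ points with mutual distances at least $\ell/(4d+1)$. Lagrange interpolation of $e^{\mathrm id\theta}p$, as a polynomial in $e^{\mathrm i\theta}$, gives $\|p\|_\infty\le C\alpha\ell^{-2d}$. Hence $\ell\le C\alpha^{1/(2d)}$.

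Take $\alpha=c_0N^{-4d}$ with $c_0\in(0,1)$ small. A union bound gives an angle $\theta_0$ in the first half of $I$ at which all these functions exceed $\alpha$ in modulus.

*Step 2: local estimates.* Put $r=c_1\alpha/T$, and suppose for a contradiction that $\varepsilon\le c_2\alpha r$. The small constants $c_1,c_2$ are chosen below. In particular, $\delta\le\varepsilon\le r/4$.

Let $D$ be the ball of radius $r$ about $\Gamma(\theta_0)$. Let $V=\max\|\Gamma'\|\ge1$ and $J=[\theta_0,\theta_0+r/(4V)]$. For small $c_1$ we have $J\subset I$. At every good angle of $J$, the motion is within $r/2$ of the center of $D$.

The ball $D$ misses all the separating hyperplanes, so it meets at most one cell. If it meets none, all of $J$ is bad. Otherwise let $k$ be that cell, let $M=M_k$, and let $j$ be the row selected for $Q_k$. Put $\Delta=u_j-\Gamma_{n+j}$.

Let $\Gamma_x$ denote the first $n$ components of $\Gamma$. On $\Gamma$ we have $b=-2\delta$, so $Tf(\Gamma)=\Gamma_x'+O(T\delta)$. Since $f$ is uniformly Lipschitz, $x'=\Gamma_x'(\theta_0)+O(Tr)$ whenever $\bar x\in D$. Substituting in (B2), we find that for almost every $\theta\in J$ with $\bar x(\theta)\in D$,

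$$\Delta'=-Q_k(\Gamma(\theta_0),\Gamma'(\theta_0))+O(MTr).$$

For small $c_1$, the derivative $\Delta'$ therefore has one fixed sign at these angles, and

$$|\Delta'|\ge M\alpha/2,\qquad \|\bar x'\|\le C_1M.\tag{B3}$$

The second inequality holds because every row of (B2) has coefficient norm at most $M$. We may take $C_1\ge V$.

*Step 3: counting bad angles.* Divide $J$ into equal subintervals with length between $r/(8C_1M)$ and $r/(4C_1M)$. If a subinterval contains a good angle, the speed bound in (B3) keeps the motion in $D$ throughout that subinterval. Then $\Delta$ is monotone there, and $|\Delta|\le\varepsilon$ holds on a set of measure at most

$$\frac{4\varepsilon}{M\alpha}\le\frac{4c_2r}{M}.$$

With $c_2=1/(64C_1)$, this is at most half of the subinterval.

In every case, at least half of $J$ is bad. Thus $r/(8V)\le\varepsilon\le r/(64V)$, a contradiction. We conclude that $\varepsilon>c_1c_2\alpha^2/T$, which is the claim. ∎

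**Completion of the proof.** The state $x(0)=(0,2,0,\dots,0)$ has $z=2\mathrm i$ and $y=0$. Reaching $\|x\|\le1/2$ forces $|z|<1$, so $\rho$ vanishes at some time. Lemmas 3 and 4 give $N^{8d}\ge ce^{T/8}/T$. For large $T$,

$$N\ge e^{T/(65d)}.\tag{B4}$$

Substituting (A2) proves Theorem 2. ∎

**Proof of Proposition 2.** System (6) is the same construction with $d=3$, $\eta=1/8$, $\phi(\beta)=\beta$, $\sigma=\tilde u^2$ and $\psi=(0,z_1^2,z_1^3)$. This change of coordinates fixes the origin and has a polynomial inverse, so it is bi-Lipschitz on bounded sets.

The stated law is $\dot{\tilde u}=-\tilde u$, and $b\le1+\tilde u^2$ everywhere. Hence, from any ball, $|\tilde u|\le1$ is reached after a time and a relative growth of $W$ that are bounded independently of $T$. Lemma 1 applies from then on. Since $e^{-(t-15T)_+/4}\le e^{15}e^{-t/T}$ for $T\ge4$, the stability estimate follows.

Lemmas 3 and 4 use only (B1), the lower bound on $\sigma$, the basis property, and uniform Lipschitz bounds near $\Gamma$. All of these still hold, so (B4) applies with $d=3$. ∎

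## Appendix C: Proof of Theorem 3

Constants in this appendix depend only on $K_0$. The circle $\rho=0$ will now be crossable only through small openings, whose position depends on a frozen parameter.

**The plants.** Write $x=(z,v,\xi)\in\mathbb C\times\mathbb R\times\mathbb R^{n-3}$ and $w=(v,\xi,u)$. Put

$$h=\delta^{1/2},\qquad r=\delta^{1/8},\qquad M=\lfloor e^{T/4}/3\rfloor.$$

Choose a maximal $2r$-separated set $\xi_1,\dots,\xi_L$ in the ball $\|\xi\|\le1/16$. Comparing volumes gives, for large $T$,

$$L\ge(32r)^{-(n-3)}\ge e^{(n-3)T/9}.$$

For $a\in\{1,\dots,M\}^L$ define

$$q_a(\xi)=\sum_{j=1}^L3ha_j\,\chi(\|\xi-\xi_j\|/r).$$

The bumps do not overlap, and $3hM\le r^2$. So $0\le q_a\le r^2$, and the first two derivatives of $q_a$ are bounded by an absolute constant. Moreover $q_a(\xi_j)=3ha_j$, and $q_a$ vanishes for $\|\xi\|\ge1/8$.

The plant $f_a$ consists of (A1) and

$$\begin{aligned}
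\kappa&=\delta\,\chi(z_1/h)\,\chi\big((v-q_a(\xi))/h\big),\\
\dot v&=-v+\tfrac12u_1\chi(u_1),\\
\dot\xi&=-\big(1-\chi(\rho/6)\chi(4\|\xi\|)\big)\xi.
\end{aligned}$$

Its stabilizing law is

$$\dot u=-u+2\chi(\rho/6)\,q_a(\xi)\,(1,0,\dots,0)^T.$$

**Membership in the class.** We have $\delta/h^2=1$, and $b$ is constant outside $\mathcal A$. The first two derivatives of a radial cutoff have operator norms bounded independently of dimension. Hence the first two derivatives of the loop are bounded by a constant $\Lambda\ge1$ depending only on $\eta$.

We now check the conditions of Lemma 1. Let $E=v^2+\|u\|^2$, and let $\mathbf 1$ be the indicator of $|\rho|<6$. Young's inequality and the support of the cutoff give

$$\tfrac12\dot E\le-\tfrac12E+4r^4\,\mathbf 1,\qquad \xi^T\dot\xi\le-\tfrac12\|\xi\|^2+\tfrac1{32}\mathbf 1.$$

Where $\mathbf 1=1$ we have $|z|^2\ge1/4$. Since $\kappa\ge0$, condition (a) follows for large $T$. The norm of $\xi$ never increases, and $E$ increases by at most $8r^4\le\eta$ over any interval. This proves (b).

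While $z\in\mathcal A$, every point with $\|\xi\|\le1/8$ is an equilibrium of the $\xi$-equation. By uniqueness, $\xi$ either is constant or stays outside that ball. In both cases $q_a(\xi)$ has a constant value $q$. Starting from $\|w\|\le4$, we get $|u_1-2q|\le5e^{-t}$. Since $\chi(2q)=1$, it follows that $|v-q|\le C(1+t)e^{-t}$. At $t=2T$ this is at most $h/2$ for large $T$. As $\delta\le h/2$, condition (c) follows.

By Lemmas 1 and 2, all $M^L$ rescaled plants belong to $\mathcal P(K,\lambda)$.

**One controller serves few plants.** Fix a controller and a horizon $H\le e^{T/9}$. Let $f_0$ be the plant obtained by setting $\kappa\equiv0$. It is smooth, globally Lipschitz and independent of $a$. For each $j$, choose one motion of the controller with $f_0$ on $[0,H]$, starting at $(z,v,\xi)=(1,0,\xi_j)$. Whatever the input,

$$z(t)=e^{\mathrm it/T},\qquad \xi(t)=\xi_j,\qquad |v|\le\tfrac12,\qquad |\dot v|\le1.$$

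Say that this motion *tests* $k\in\{1,\dots,M\}$ if $|z_1|<h$ and $|v-3hk|<h$ hold simultaneously at some time.

The times at which $|z_1|<h$ form at most $H/(\pi T)+1$ intervals, each of length at most $4Th$. In each of them $v$ moves by at most $4Th$, so at most $2T$ values are tested. For large $T$, the total number tested is at most

$$2H/\pi+2T\le M/2.$$

Suppose that $a_j$ is not tested by the $j$th motion. Then the function $\kappa$ of $f_a$ vanishes along that motion. The same signal pair is therefore a motion with $f_a$, and it has $\|x\|\ge1$ throughout $[0,H]$. So the controller does not serve $f_a$.

Each controller thus serves at most $(M/2)^L$ of the $M^L$ plants, and a list serving all of them has at least $2^L$ members.

Finally, take $c=1/(540\Lambda)$. By (A2), $K^{c/\lambda}=e^{T/9}$. The rescaling only slows time, so every deadline up to $K^{c/\lambda}$ is covered. We obtain

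$$B(K,\lambda,H)\ge L\ge K^{c(n-3)/\lambda}.\qquad∎$$
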